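\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cod}{\operatorname{cod}}
\newcommand{\Cch}{C_{\mathrm{ch}}}
\newcommand{\Csrc}{C_{\mathrm{src}}}
\newcommand{\Gch}{G_{\mathrm{ch}}}
\newcommand{\Gsrc}{G_{\mathrm{src}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
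\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{No Computable Bound Beats the Worst-Case Factor Two of Separate Coding for Secret Key Generation over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two terminals and an eavesdropper observe a discrete memoryless source. One terminal can transmit to the other over a discrete memoryless wiretap channel that is independent of the source, and there is no other communication. The separate coding scheme and the outer bound of Bassi, Piantanida, and Shamai determine the secret key capacity of this model to within a factor of two. We prove that this factor is the best possible: no computable function of the source and channel distributions approximates the capacity of every system within a smaller factor. In fact, it is undecidable whether the key rates offered by the source and by the channel add up almost completely or hardly at all, even when the two rates are nearly equal. These are worst-case statements over finite alphabets of unbounded size. The proof constructs systems on which any code that collects substantially more than one of the two rates yields a strategy for a nonlocal game. It relies on the undecidability theorem of Bowen, Chapman, and Vidick for such games.
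\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{oise} in a channel is one origin of information-theoretic secrecy. Wyner~\cite{wyner} and Csisz\'ar and K\"orner~\cite{ck} showed that Alice can send secret bits to Bob whenever the eavesdropper, Eve, does not have a less noisy channel than he does. Correlated observations are a second origin. Maurer~\cite{maurer} and Ahlswede and Csisz\'ar~\cite{ac} showed that they can be turned into a key by public communication, and Csisz\'ar and Narayan~\cite{cn} determined the best key rate when this communication is one-way and rate-limited.

When both resources are present, they compete. The wiretap channel can produce a key of some rate $\Cch$. It can instead carry the messages needed to extract a key of some rate $\Csrc$ from the source. The basic question is how much of $\Cch+\Csrc$ can be obtained at the same time. Bassi, Piantanida, and Shamai~\cite{bps} gave single-letter inner and outer bounds for this problem. Their bounds place the capacity between $\max\{\Cch,\Csrc\}$ and $\Cch+\Csrc$, and hence determine it to within a factor of two.

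In this work, we ask how far this guarantee can be improved. We allow any coding idea, any number of auxiliary variables, and any finite number of letters, and require only that the resulting bound can be evaluated. We show that the guarantee cannot be improved at all.

\subsection{Related Work}

The combined model was studied by Khisti, Diggavi, and Wornell~\cite{kdw} and by Prabhakaran, Eswaran, and Ramchandran~\cite{per}, who found the capacity under degradedness assumptions. The scheme of~\cite{bps} describes the source in two layers and sends them with a two-layer channel code. It is optimal when the two source observations and the two channel outputs are each comparable in the less-noisy order. Cao and Kang~\cite{cao} solved the case of a public link in parallel with a secure link. Bunin \emph{et al.}~\cite{bunin} gave a joint scheme that also covers sources correlated with the channel. For the neighboring problem of secure source transmission, Villard, Piantanida, and Shamai~\cite{vps} showed that hybrid coding can outperform separation.

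Several capacity problems are known to be algorithmically unsolvable. Examples are the solvability of network coding instances~\cite{li} and the approximation of the capacity of finite-state channels~\cite{elkouss}. Recent work uses the equality $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip} and its permutation version~\cite{bclv,bcv} for this purpose. The capacity of quantum channels is treated in~\cite{qcap}. Wydaeghe~\cite{wyd} determines the order of the smallest additive error with which the capacity of Gaussian relay networks can be computed, and he surveys additive results for discrete relay and interference channels. An additive gap may be an arbitrarily small fraction of the capacity. Our result is multiplicative, and its constant matches the one attained by a known scheme.

Our proof uses several ideas from elsewhere. Revealing a small random set of variables in order to remove hidden dependencies is known as pinning~\cite{montanari}. Lemma~\ref{lem:jump} is in the spirit of Friedgut's junta theorem~\cite{friedgut}. The covering property in Appendix~\ref{app:wiring} comes from probabilistically checkable proofs~\cite{ks,kms}, and smooth games with entangled players are studied in~\cite{culf}.

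\subsection{Contributions and Organization of the Paper}

Our main result, Theorem~\ref{th:main}, maps a Turing machine to a finite system whose source and channel are independent. In suitable units, the capacity is at least $2-\eps$ if the machine halts and at most $1+\eps$ if it does not. It follows that two is the smallest worst-case factor within which the capacity can be computed (Corollary~\ref{cor:two}). It also follows that no algorithm can tell whether the capacity is close to the inner or to the outer bound of~\cite{bps} (Corollary~\ref{cor:ends}).

To obtain the full factor, it is not enough to analyze codes that are nearly perfect. We have to show that a code which gains even a small fraction over time sharing already contains a specific combinatorial structure. The converse that extracts this structure from an arbitrary code is the main technical contribution.

Section~\ref{sec:prelim} defines the problem and recalls the known bounds. Section~\ref{sec:main} states the results. Section~\ref{sec:system} constructs the systems and proves achievability. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:summary} concludes. The appendices contain the reduction from nonlocal games and four auxiliary lemmas.

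\subsection*{Notation and Conventions}

We write $[k]=\{1,\dots,k\}$. From Section~\ref{sec:system} on, logarithms and entropies are to the base $q$, the size of a finite field $\bF$. The \emph{pointwise entropy} $\imath(V|\Omega)$ is the random variable $-\log\Pr\{V=v\mid\Omega=\omega\}$, evaluated at the actual values of $V$ and $\Omega$.

The symbol $O(\eps)$ hides an absolute constant. All other uses of $O(\cdot)$ and $o(\cdot)$ in the construction refer to a parameter $\ell\to\infty$, with the remaining parameters fixed. These terms are uniform over codes and blocklengths, and they have computable bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Definition}

A \emph{system} consists of a source $p(a,b,e)$, a wiretap channel $p(y,z|x)$, and a number $\eta>0$ of channel uses per source letter. The alphabets are finite, and $\eta$ and all probabilities are rational. We assume that the channel from $X$ to $Y$ has positive capacity.

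Alice, Bob, and Eve observe the i.i.d.\ sequences $A^n$, $B^n$, and $E^n$. From $A^n$ and private randomness, Alice produces a key $K\in[2^{nR}]$ and an input $X^m$. The channel is memoryless, and its noise is independent of the source. Bob forms an estimate $\hat K$ from $(B^n,Y^m)$.

\begin{definition}[\hspace{1sp}\cite{bps}]
A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
\begin{equation*}
m\le(\eta+\epsilon)n,\qquad \Pr\{\hat K\ne K\}\le\epsilon,\qquad I(K;E^nZ^m)\le n\epsilon,\qquad H(K)\ge n(R-\epsilon).
\end{equation*}
The \emph{secret key capacity} $C$ is the supremum of the achievable rates.
\end{definition}

\begin{definition}
A real function $f$ of the system is \emph{computable} if some algorithm, given a system and a positive rational precision, returns the value of $f$ to that precision. There is no limit on its running time.
\end{definition}

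\subsection{Known Bounds}

The key rates offered by the channel and by the source are
\begin{align*}
\Cch&=\eta\max_{p(t,x)}\big[I(T;Y)-I(T;Z)\big],\\
\Csrc&=\max_{p(v|a)p(u|v)}\Big\{I(V;B|U)-I(V;E|U)\ :\ I(V;A|B)\le\eta\max_{p(x)}I(X;Y)\Big\}.
\end{align*}
The auxiliary alphabets can be bounded as in~\cite{bps}. The second maximum is a concave function of the right-hand side of its constraint, and this right-hand side is positive. Both rates can therefore be computed by a grid search.

\begin{theorem}[{\hspace{1sp}\cite[Thms.~1 and~2]{bps}}]\label{th:bps}
Let $R_{\rm in}$ be the rate of the separate coding scheme of~\cite{bps}, and let $R_{\rm out}$ be the outer bound given there. Then
\begin{equation}\label{eq:bps}
\max\{\Cch,\Csrc\}\le R_{\rm in}\le C\le R_{\rm out}\le\Cch+\Csrc .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The two middle inequalities are the cited theorems. In the inner bound, constant $Q,U,V$ give $\Cch$, and $Q=T=X$ gives $\Csrc$. In the outer bound, maximize the channel and source terms separately.
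\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{An Undecidable Gap}

\begin{theorem}\label{th:main}
For every rational $\eps\in(0,1)$ there is an algorithm that maps a Turing machine $\mathsf M$ to a system with $\eta=1$ and a computable number $R_0>0$, such that
\begin{align*}
\mathsf M\text{ halts}&\ \Longrightarrow\ C\ge(2-\eps)R_0,\\
\mathsf M\text{ does not halt}&\ \Longrightarrow\ C\le(1+\eps)R_0 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:system} constructs the system and proves the first implication. Section~\ref{sec:converse} proves the second. Both are obtained with $O(\eps)$ in place of $\eps$, which suffices after rescaling $\eps$.
\end{IEEEproof}

\begin{remark}
The systems are classical and memoryless. Nonlocal games appear only in the proof of a combinatorial statement, Proposition~\ref{prop:wiring}.
\end{remark}

\subsection{Optimal Computable Approximation of the Secret Key Capacity}

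\begin{corollary}\label{cor:two}
A computable function $f$ with $f\le C\le af$ for all systems exists if and only if $a\ge2$.
\end{corollary}
\begin{IEEEproof}
For $a\ge2$, take $f=\max\{\Cch,\Csrc\}$ and use~\eqref{eq:bps}. For $1\le a<2$, choose $\eps$ with $a(1+\eps)<2-\eps$. On the systems of Theorem~\ref{th:main}, we have $f\ge(2-\eps)R_0/a$ if $\mathsf M$ halts and $f\le(1+\eps)R_0$ otherwise. Computing $f$ would thus decide the halting problem. The case $a<1$ is trivial.
\end{IEEEproof}

\begin{corollary}\label{cor:ends}
Let $\eps\in(0,\frac14)$ be rational. No algorithm distinguishes systems with $C\ge(1-\eps)(\Cch+\Csrc)$ from systems with $C\le(1+\eps)\max\{\Cch,\Csrc\}$. This holds even among systems with $\eta=1$ in which $\Cch$ and $\Csrc$ are positive and within a factor $1+\eps$ of each other.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:main} with $\eps'=\eps/20$, and estimate $\Cch/R_0$ and $\Csrc/R_0$ to within $\eps'$. By~\eqref{eq:bps}, $\mathsf M$ halts if an estimate exceeds $1+2\eps'$, and it does not halt if the estimates sum to less than $2-3\eps'$. In the remaining case, both ratios lie in $[1-6\eps',1+3\eps']$. The system is then of the first kind if $\mathsf M$ halts, and of the second kind otherwise.
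\end{IEEEproof}

\begin{remark}
By Corollary~\ref{cor:two}, every computable inner bound is at most $(\frac12+\eps)C$ on some system of positive capacity. Likewise, every computable outer bound is at least $(2-\eps)C$ on some such system. This covers any finite-letter expression that can be evaluated to arbitrary precision. It does not prevent such expressions from improving on~\cite{bps} for particular systems.
\end{remark}

\begin{remark}
The alphabet sizes in Theorem~\ref{th:main} depend on $\mathsf M$ and $\eps$. We make no claim about alphabets of a fixed size.
\end{remark}

\section{Secret Key Agreement with Wired Sources and Channels}\label{sec:system}

We first describe the idea. The source consists of many random lines $s\mapsto A^0+sA^1$. Bob earns a piece of key if he learns one point on each line. The channel also takes lines as inputs, and it delivers a random point of each. It yields a piece of key if the slopes stay hidden from Eve.

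Alice can deliver chosen points by sending constant lines, but then the slopes are known and the channel key is lost. If she feeds the source lines into the channel without coding, she can hope to obtain both keys. However, Eve learns relations between the slopes within each group of channel inputs, and she sees a few source lines. The source key survives only if the way in which Alice wires the source to the channel contains many short cycles. Whether such a wiring exists is undecidable.

\subsection{The Wiring Problem}

\begin{definition}
A \emph{template} consists of positive integers $d$, $P\ge d$, and $b$, and of the following finite objects:
\begin{itemize}
\item a set of \emph{plug types};
\item a set $\Sigma$ of source cell types, each of which assigns a plug type to each of $P$ \emph{ports};
\item a set of channel cell types, each of which assigns a plug type to each of $d$ \emph{sockets}; and
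\item a rational distribution $\pi(p,e)$ on $[P]\times\cE$ whose first marginal is uniform.
\end{itemize}
The \emph{patch} $\cP_e$ is the set of ports $p$ with $\pi(p,e)>0$.
\end{definition}

A \emph{wiring} consists of a finite set $\cI$ of typed source cells, a finite set $\cJ$ of typed channel cells, and a partial matching of ports to sockets of the same plug type. For $\nu\in\cI$, consider the channel cells wired to the ports of $\nu$ in $\cP_e$. Let $\cN_e(\nu)$ be the set of source cells wired to any of them. For a given $\kappa$, we call $(\nu,e)$ \emph{closed} if $|\cN_e(\nu)|\le\kappa b$. The \emph{weight} of the wiring is
\begin{equation*}
\sum_{\text{wired ports }(\nu,p)}\pi\big(\{e:(\nu,e)\text{ is closed}\}\mid p\big).
\end{equation*}

\begin{proposition}\label{prop:wiring}
Given a machine $\mathsf M$, a rational $\xi\in(0,1)$, and integers $d\ge10^3\xi^{-5}$ and $\kappa\ge1$, one can compute a template with $d$ sockets per channel cell and the following properties.
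\begin{enumerate}
\item If $\mathsf M$ halts, some nonempty wiring matches all ports and all sockets, sends distinct ports of a source cell to distinct channel cells, and has $|\cN_e(\nu)|\le db$ for all $\nu$ and $e$.
\item If $\mathsf M$ does not halt, every wiring has weight at most $\xi(P|\cI|+d|\cJ|)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:wiring}.
\end{IEEEproof}

\subsection{System Model}

Let $1/\eps$ be a large integer. Apply Proposition~\ref{prop:wiring} with $\xi=\eps^2$, $d=10^3\eps^{-10}$, and $\kappa=2d\eps^{-2}$. Number the plug types $1,\dots,\bar\tau$, and set
\begin{gather*}
D=\frac{P|\Sigma|}{d},\qquad \delta=\frac{\eps}{db},\qquad \delta_0=\frac{\delta}{P|\Sigma|},\qquad \bar s=\frac1\eps+\bar\tau,\\
\Gamma=\frac{12\bar sD}{\eps\delta_0},\qquad \gamma=\frac{\eps}{\bar s\Gamma D},\qquad \lambda=\frac{\gamma}{100\bar\tau}.
\end{gather*}
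Let $\bF$ be a prime field of size $q>\bar s$. Next choose an integer $N\ge Pdb/\eps$ that also satisfies~\eqref{eq:N} below, and put $\theta=\eps/(NP)$. Finally choose a large multiple $\ell$ of $d$ such that, with $L=\ell^4$, the number $\lambda L/2$ is an integer. We will have $R_0=d\ell$ in $q$-ary units.

Plug type $\tau$ has the set of \emph{points} $\cS_\tau=[\eps^{-1}+\tau]\subset\bF$ and the length $L_\tau=(1+4\lambda\tau)L$. We write $L_p$ and $L_c$ for the lengths of a port $p$ and a socket $c$. All lengths lie between $L$ and $(1+\gamma/25)L$. The random choices below are independent, and each observer is told the choices that define his or her observation.

\subsubsection{The source}
A source letter contains one \emph{block} for each type in $\Sigma$. A block consists of $N$ source cells of that type and a uniform \emph{token} $W\in\bF^{P\ell}$. A port $p$ of plug type $\tau$ carries a uniform pair $A_p=(A_p^0,A_p^1)\in(\bF^{L_\tau})^2$. Its \emph{slope} is $A_p^1$, and its \emph{evaluations} are
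\begin{equation*}
A_p(s)=A_p^0+sA_p^1,\qquad s\in\cS_\tau .
\end{equation*}
An \emph{entry} $V$ of a block is a tuple that contains one evaluation of each port. There is one entry for each choice of points, hence at most $\bar s^{NP}$ entries. Each entry has its own uniformly random linear map $h_V$ into $\bF^{P\ell}$.

Alice observes the ports and the tokens. Bob observes $W+h_V(V)$ for every entry. Eve observes:
\begin{itemize}
\item the hash value $h_V(V)$ of every entry;
\item the contents of each source cell with probability $\delta+\delta_0$ (such a cell is \emph{pinned}); and
\item one \emph{test} per block. For a uniform cell of the block and $e\sim\pi$, she sees $h_p(A_p^1)+(W,0)$ for all ports $p\in\cP_e$ of that cell. Here $h_p$ is a uniformly random linear map into $\bF^{L_p-\lambda L/2}$.
\end{itemize}

\subsubsection{The channel}
An input consists of $N$ channel cells, whose types Alice chooses, a pair $X_c=(X_c^0,X_c^1)\in(\bF^{L_c})^2$ for each socket $c$, and a token $W'\in\bF^{d\ell}$. For a socket of plug type $\tau$, the channel draws a uniform \emph{state} $t_c\in\cS_\tau$. Evaluations $X_c(s)$ and slopes are defined as for ports.

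Bob observes the types, the states, the token $W'$, and the evaluations $X_c(t_c)$, each of which is erased with probability $\theta$. Eve observes:
\begin{itemize}
\item the types, the states, and all the evaluations $X_c(t_c)$;
\item the \emph{links}, which are the first $L$ coordinates of $X_c^1-X_{c'}^1$ for all sockets $c,c'$ in a common cell;
\item each $X_c$ with probability $2\delta_0$ (such a socket is \emph{pinned}); and
\item one \emph{test} per channel use. The first $L$ coordinates of the slope of a uniform socket are cut into segments of length $d\ell$. For a uniform index $l$, she sees the segments before the $l$th, and the sum of $W'$ and the $l$th segment.
\end{itemize}

\subsection{Performance of Uncoded Transmission}

\begin{proposition}
If $\mathsf M$ halts and $\ell$ is large, then $C\ge(2-O(\eps))d\ell$.
\end{proposition}
\begin{IEEEproof}
Take the wiring of Proposition~\ref{prop:wiring}. It has $P|\cI|=d|\cJ|$, so $|\cI|\le|\cJ|$. A \emph{frame} consists of $|\cJ|$ source letters and $|\cJ|$ channel uses. Assign to each $\nu\in\cI$ a block of its type in a separate source letter, and assign a channel use to each element of $\cJ$. Alice runs $N$ parallel copies of the wiring by setting $X_c=A_p$ whenever $p$ is wired to $c$. She chooses the channel tokens independently and uniformly.

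Let $U$ consist of the channel tokens and the tokens of the assigned blocks, so that $H(U)=2d\ell|\cJ|$. With probability at least $1-NP\theta=1-\eps$, no socket wired to a given block is erased. Bob then knows an entry of the block, and hence its token. His equivocation about $U$ is thus at most $\eps d\ell|\cJ|$.

The tokens are independent, so Eve's information about $U$ is at most the sum of her information about each token given all the others. Consider a source token $W$, and let $(\nu,e)$ be its test. Give Eve the contents of all channel cells except the at most $P$ cells wired to the tested ports. Except with probability $O(\eps)$:
\begin{itemize}
\item no socket of these cells is pinned or tested;
\item no cell of $\cN_e(\nu)$ is pinned; and
\item no cell of $\cN_e(\nu)$ other than $\nu$ is tested.
\end{itemize}
The tested slopes lie in distinct channel cells, so they are independent and uniform given the evaluations and the links. The hash values of the at most $db$ blocks involved confine them to an affine subspace of codimension $O(\ell)$. By a union bound, with probability $1-2^Pq^{O(\ell)-\lambda L/2}$, no nontrivial combination of the rows of the maps $h_p$ is constant on this subspace. The test is then uniform and independent of $W$. The leakage about $W$ is therefore at most $(O(\eps)+o(1))P\ell$.

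For a channel token, give Eve all channel cells except the tested one. Except with probability $O(\eps)$, no socket of this cell is pinned, and no source cell wired to it is pinned or tested. The tested slope then has an entropy deficiency of $O(\ell)$, caused by the hash values. By the chain rule, the deficiency of the $l$th segment given the earlier ones averages to $O(\ell^2/L)$. The leakage is at most $(O(\eps)+o(1))d\ell$.

Different frames are i.i.d. The one-way protocol of~\cite{ac} extracts from $U$ a key whose rate is Bob's information about $U$ minus Eve's. It uses a public message whose rate is arbitrarily close to Bob's equivocation. Alice sends this message in the tokens of $2\eps|\cJ|$ additional channel uses per frame, on average. The resulting key rate is $(2-O(\eps))d\ell$.
\end{IEEEproof}

\section{Proof of the Converse in Theorem~\ref{th:main}}\label{sec:converse}

Suppose that $\mathsf M$ does not halt, and fix an arbitrary code. We first bound its key rate by a count of hidden channel slopes plus a count of source ports served to Bob. We then resample a few channel states. A port that is unaffected by this costs one hidden slope, so it brings no net gain. A port that is affected is tied to a single socket of its own plug type. These ties form a wiring, and Proposition~\ref{prop:wiring} shows that there are few of them.

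By adding idle channel uses, we may assume $n\le m\le(1+\eps)n$. There are $n_c=mNd$ sockets and at most $Dn_c$ ports. We omit terms that vanish with the error probability and the leakage rate of the code. An event attached to a port or a block is \emph{rare} if its probability, averaged over all ports or blocks, is $o(1)$.

\subsection{Views and Pointwise Entropies}

Draw three independent uniform levels, $r_1\in[0,\theta]$ and $r_2,r_3\in[0,\delta_0]$. Erase each socket with probability $r_1$, pin each socket with probability $r_2$, and pin each source cell with probability $r_3$. The \emph{configuration} consists of $(A^n,X^m,K)$ and these three sets. Given the configuration, the state vector $t$ is uniform on a product of sets of size at most $\bar s$.

Let $\Omega_0$ consist of the channel cell types, the three sets, and the contents of the pinned sockets and cells. Let $Y(t)$ be the vector of the evaluations $Y_c=X_c(t_c)$ at the unerased sockets. The \emph{view} is
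\begin{equation*}
\Omega=\Omega(t)=(\Omega_0,t,Y(t)).
\end{equation*}
Let $\Omega_E$ consist of $\Omega$, the links, and the contents of a \emph{second set} of source cells, each chosen independently with probability $\delta$. Let $\cR$ contain each socket independently with probability $\rho$, where $\rho\le\delta_0$ is chosen later.

Apart from the tokens, Bob's channel output can be generated from $\Omega$. Eve can generate $(\Omega_E,\cR,X_\cR)$ from her observation. We write $\mathsf E$ for her observation together with these variables.

Put $u=\ell^3$ and $u_0=u/(3NP)$. We abbreviate $\imath(V|\Omega(t))$ to $\imath(V|t)$, and say that $V$ is \emph{known} at $t$ if $\imath(V|t)\le u$. We write $t^{c\to v}$ for $t$ with $t_c$ replaced by $v$. Three elementary facts hold for any conditioning variable $O$.
\begin{itemize}
\item[(P1)] Given $O$, at most $q^v$ values of $V$ have pointwise entropy at most $v$.
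\item[(P2)] If $O$ determines a list of at most $q^v$ values, then $\Pr\{V\text{ is in the list and }\imath(V|O)>v+w\}\le q^{-w}$.
\item[(P3)] Let $\jmath=[\imath(V|O)-\imath(V|O,S)]\ln q$ and $\phi(x)=x-1+\exp(-x)$. Then $\phi(x)\ge\min\{|x|,x^2\}/3$. Also $\bE\phi(\jmath)\le I(V;S|O)\ln q$, because $\bE\exp(-\jmath)\le1$.
\end{itemize}

The random level $r_3$ makes the view insensitive to side information of small entropy.

\begin{lemma}\label{lem:pin}
Let $O,V_1,\dots,V_{n'}$ be finite random variables with $H(V_\nu)\le v_1$. Independently of them, draw $r$ uniformly from $[0,\delta_0]$ and select each index with probability $r$. Let $\Pi$ consist of the selected set and the selected variables. Let $S$ be any random variable, possibly dependent on the selected set, with $H(S|O,\Pi)\le v_0n'$ and $0<v_0\le v_1$. Then
\begin{equation*}
\frac1{n'}\sum_\nu I(V_\nu;S|O,\Pi)\le(1+\delta_0^{-1})\sqrt{v_0v_1}.
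\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pin}.
\end{IEEEproof}

\subsection{Key Rate}

A block is \emph{served} if each of its ports has an evaluation with $\imath(A_p(s)|\Omega)\le u_0$. A pair $(\nu,e)$ \emph{leaks} if some port $p\in\cP_e$ of $\nu$ has $\imath(A_p^1|\Omega_E)\le L_p-\lambda L$. For a port $p$ of a cell $\nu$, let $w_p$ be the probability that $(\nu,e)$ does not leak, given the configuration and $t$. This probability is over $e\sim\pi(\cdot|p)$ and the second set. Define
\begin{equation*}
\Gch=\frac1L\sum_cH(X_c^1|\Omega,\cR,X_\cR),\qquad \Gsrc=\bE\sum_{p\text{ in a served block}}w_p .
\end{equation*}

\begin{lemma}\label{lem:key}
For every $\rho\le\delta_0$, we have $(N/\ell)H(K)\le\Gch+\Gsrc+o(1)n_c$.
\end{lemma}
\begin{IEEEproof}
Let $\cU$ be the set of entries that contain an evaluation with $\imath(\cdot|\Omega)>u_0$. Let $h$ be the collection of the maps $h_V$, and put $G_V=W+h_V(V)$. Let $\Psi$ consist of $\Omega$, $h$, the channel tokens, $\cU$, and the $G_V$ with $V\notin\cU$. Bob's observation can be generated from $(\Psi,G_\cU)$. Fano's inequality and the secrecy constraint give
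\begin{equation}\label{eq:key}
H(K)\le I(K;G_\cU|\Psi)+H(\Psi|\mathsf E).
\end{equation}
Since Eve has $(\Omega,h)$, both terms are $O(n\ell)$, and so is $H(K)$.

Consider the first term. Let $S$ consist of $K$, all tokens, $\cU$, and all hash values. Then $H(S)=O(n\ell)$. By Lemma~\ref{lem:pin}, the information that $S$ gives about a source cell, conditioned on $(\Omega,h)$, is $O(\ell^{2.5})=o(u_0)$ on average.

For an entry $V$, let $S_V$ be $(\Omega,h,S)$ with $h_V$ and $h_V(V)$ omitted. The maps $h$ are independent of the configuration and of $t$. Hence (P3) shows that the event $\{V\in\cU,\ \imath(V|S_V)<u_0/2\}$ is rare. The map $h_V$ is independent of $(V,S_V)$, and its output length $P\ell$ is $o(u_0)$. By the leftover hash lemma~\cite{bbcm}, on the event $V\in\cU$, the value $h_V(V)$ has conditional entropy $P\ell$ given $(S_V,h_V)$, up to an average deficiency of $o(\ell)$. On that event, $(S_V,h_V)$ determines $K$, $\Psi$, and all the other $G_{V'}$. The chain rule now gives $H(G_\cU|K,\Psi)\ge P\ell\,\bE|\cU|-o(\ell)n$. The first term of~\eqref{eq:key} is therefore $o(\ell)n$.

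To bound the second term, we describe $\Psi$ to Eve in three steps.
\begin{itemize}
\item The set $\cU$ costs $O(n)$.
\item A channel token costs at most the entropy of the segment that masks it, given the earlier segments and $(\Omega,\cR,X_\cR)$. By the chain rule, the total is at most $(\ell/N)\Gch$.
\item Eve has all the hash values, so it remains to describe the tokens of the served blocks. Suppose that the tested pair $(\nu,e)$ leaks. For each tested port, Eve lists the at most $q^{L_p-\lambda L}$ slopes given by (P1), and checks them against the unmasked coordinates of the test. A wrong slope survives with probability at most $Pq^{P\ell-\lambda L/2}$, so she recovers $W$ with probability $1-o(1)$. The total cost is thus $(\ell/N)\Gsrc+o(\ell)n$.
\end{itemize}
Adding these costs proves the lemma.
\end{IEEEproof}

\subsection{Dependence on the Channel States}

For a fixed configuration and a real function $g$ of $t$, let $\Inf_c(g)=\bE\operatorname{Var}_{t_c}(g)$ and $\Inf(g)=\sum_c\Inf_c(g)$. We follow Bob's knowledge of a port through the functions
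\begin{equation*}
g_{p,s}(t)=\min\{1,\ \imath(A_p(s)|t)/L\}.
\end{equation*}
The next lemma supplies a similar function for a whole block. It is essential that its influence bound does not depend on $N$.

\begin{lemma}\label{lem:score}
Each block $i$ has a function $g_i$ of the configuration and of $t$, with values in $[0,1]$, such that:
\begin{enumerate}
\item it is rare that block $i$ is served while $g_i>\frac14$;
\item it is rare that $g_i\le\frac12$ while some port of block $i$ has no known evaluation; and
\item $\bE\Inf(g)\le6/\delta_0$ for each of the functions $g=g_i$ and $g=g_{p,s}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:score}.
\end{IEEEproof}

Naming a socket costs $\log n_c$ symbols, which is not bounded in terms of $L$. The erasures allow us to name the relevant sockets cheaply.

\begin{lemma}\label{lem:address}
For each port $p$, the view determines a set $\cL_p(\Omega)$ of sockets with $\bE|\cL_p|\le q^{2u}$ and the following property, outside a rare event. If $A_p(s)$ is known at $t$ and $\imath(A_p(s)|t^{c\to v})\ge3u$ for some $s$, $c$, and $v$, then $c\in\cL_p(\Omega(t))$.
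\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:address}.
\end{IEEEproof}

Let $\tilde t$ be an independent copy of $t$ given the configuration. For a set $\cA$ of sockets, let $t^\cA$ agree with $\tilde t$ on $\cA$ and with $t$ elsewhere. At a suitable resampling rate $\rho$, only a bounded set of coordinates can change a function of bounded influence appreciably.

\begin{lemma}\label{lem:jump}
Given $\bar s$, $\Gamma$, $\gamma$, $\delta_0$, and a rational $\zeta>0$, one can compute a finite list of \emph{scales} $(\rho,\alpha)$, with $\rho\le\delta_0$ and $\rho(\Gamma/\alpha)^2\le\zeta$, that has the following property. Let $t$ be uniform on a product of sets of size at most $\bar s$, and let $\Inf(g)\le\Gamma$. Then the average over the list of
\begin{equation}\label{eq:jump}
\frac1\rho\ \max_{J\supseteq\{c\,:\,\Inf_c(g)\ge\alpha\}}\Pr\big\{|g(t^{\cR\setminus J})-g(t)|>\gamma\big\}
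\end{equation}
is at most $\zeta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:jump}.
\end{IEEEproof}

Take $\zeta=\eps/(\bar s^2D)$, and write $k_0=\bar s\Gamma/\alpha$. The list of scales does not depend on $N$ or $\ell$. We require $N$ to satisfy, for every scale,
\begin{equation}\label{eq:N}
N^{-1/2}\le\min\Big\{\alpha,\ \frac{\eps d}{|\Sigma|\Gamma},\ \frac{\eps}{32\bar sk_0D}\Big\}.
\end{equation}

Call a port $p$ of block $i$ \emph{tame} if $g_i$ and all the $g_{p,s}$ have total influence at most $\Gamma$. By Lemma~\ref{lem:score} and Markov's inequality, the expected number of other ports is at most $\eps n_c$. Sum~\eqref{eq:jump} over the tame ports and their functions $g_i$ and $g_{p,s}$. By Lemma~\ref{lem:jump}, the expectation of this sum is at most $2\eps n_c$ for some scale. We fix that scale.

Let $J^*$ be the set of sockets $c$ such that $\Inf_c(g_i)\ge N^{-1/2}$ for some block with $\Inf(g_i)\le\Gamma$. For a tame port, let
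\begin{equation*}
J_p=\{c\notin J^*:\ \Inf_c(g_{p,s})\ge\alpha\text{ for some }s\}.
\end{equation*}
These sets depend only on the configuration. They satisfy $|J^*|\le\eps n_c$ and $|J_p|\le k_0$. Consequently, if an event is rare, so is its occurrence at some $t^{c\to v}$ with $c\in J_p$: the probability grows by a factor of at most $k_0\bar s$.

A tame port $p$ in a served block $i$ is \emph{regular} if $w_p\ge\eps$ and the following conditions hold.
\begin{itemize}
\item[(R1)] We have $g_i(t)\le\frac14$. For all $c\in J_p$ and all $v$, some evaluation of $p$ is known at $t^{c\to v}$.
\item[(R2)] We have $\imath(A_p^1|t)\ge L_p-2\lambda L$. One evaluation $A_p(s_p)$ is known at $t$, and $g_{p,s}(t)\ge\frac34$ for $s\ne s_p$.
\item[(R3)] The conclusion of Lemma~\ref{lem:address} holds at $t$ and at every $t^{c\to v}$ with $c\in J_p$.
\end{itemize}
In expectation, these conditions exclude only $O(\eps)n_c$ ports, for the following reasons.
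\begin{itemize}
\item For $c\notin J^*$, changing $t_c$ can move $g_i$ by more than $\frac14$ with probability at most $32\bar sN^{-1/2}$. Lemma~\ref{lem:score} and~\eqref{eq:N} then take care of (R1).
\item By (P1) and (P2), it is rare that $\imath(A_p^1|t)<L_p-2\lambda L$ while $\imath(A_p^1|\Omega_E)>L_p-\lambda L$. Since $w_p\ge\eps$, failure of the first part of (R2) is rare. Two evaluations determine the slope, so (P1) and (P2) also give the second part.
\item Failure of (R3) is rare by Lemma~\ref{lem:address}.
\end{itemize}

A regular port $p$ and a socket $c\in J_p$ form a \emph{switching pair} if $\imath(A_p(s_p)|t^{c\to v})\ge\gamma L$ for some $v$. As a function of the configuration and $t$, choose a maximal matching $\cM$ of switching pairs.

\subsection{Unmatched Ports}

Let $\cF$ be any set of ports, each with a selected known evaluation, chosen as a function of the configuration and $t$. Let $F$ list these ports, their points, and their values. Write $A$ for the contents of all ports. Since $A$ is uniform, $H(A|F)\le H(A)-L\,\bE|\cF|$. The types and pins give $I(A;\Omega_0,t)=O(\eps)n_cL$. Hence $H(F|\Omega_0,t)\ge L\,\bE|\cF|-O(\eps)n_cL$. On the other hand, $H(F|\Omega)=O(u)n_c$ by (P1). Subtracting from $H(Y(t)|\Omega_0,t)\le(1+\eps)n_cL$, we obtain
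\begin{equation}\label{eq:count}
H(Y(t)|F,\Omega_0,t)\le(1+O(\eps))n_cL-L\,\bE|\cF|.
\end{equation}
In particular, the served blocks contain at most $2n_c$ ports in expectation.

From now on, $\cF$ is the set of regular ports not matched by $\cM$, with the evaluations $A_p(s_p)$. The ports with $w_p<\eps$ contribute at most $2\eps n_c$ to $\Gsrc$. Therefore
\begin{equation}\label{eq:src}
\Gsrc\le\bE|\cF|+\bE|\cM|+O(\eps)n_c .
\end{equation}

\begin{lemma}\label{lem:digital}
We have $\Gch+\bE|\cF|\le(1+O(\eps))n_c+2\,\bE|\cM|$.
\end{lemma}
\begin{IEEEproof}
Let $t''=t^\cR$, $Y=Y(t)$, $Y''=Y(t'')$, and $\Xi=(\Omega_0,t,t'',\cR)$. Consider the chain
\begin{subequations}\label{eq:chain}
\begin{align}
\rho L\big[\Gch-O(\eps)n_c\big]&\le H(Y_\cR|Y'',\Xi)\label{eq:chain1}\\
&\le H(Y_\cR|Y_{\cR^c},F,\Xi)+H(F|Y'',\Xi)\label{eq:chain2}\\
&\le\rho H(Y|F,\Omega_0,t)+H(F|Y'',\Xi),\label{eq:chain3}
\end{align}
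\end{subequations}
where
\begin{itemize}
\item \eqref{eq:chain1} follows from the chain rule, after conditioning the term of $c\in\cR$ on $X_{\cR\setminus c}$. With probability at least $1-2\eps$, the socket $c$ is unerased and $t_c\ne t''_c$, so that $Y_c$ and $Y''_c$ determine $X_c^1$. Moreover, $\Omega(t'')$ is distributed as $\Omega$;
\item \eqref{eq:chain2} holds because $Y''$ contains $Y_{\cR^c}$; and
\item \eqref{eq:chain3} follows from the chain rule in a fixed order of the sockets, since $\cR$ is independent of $(Y,F,\Omega_0,t)$.
\end{itemize}
In view of~\eqref{eq:count}, it suffices to prove that
\begin{equation}\label{eq:describe}
H(F|Y'',\Xi)\le\rho L\big[2\,\bE|\cM|+O(\eps)n_c\big].
\end{equation}
We do so by describing $F$ to an observer of $(Y'',\Xi)$.

First give the observer the set $\cF$, its points, the set $J^*$, and the set of matched sockets, at a cost of $O(n_c)$. Also give $Y_c$ for every $c\in\cR$ that is matched or lies in $J^*$. This costs at most $2\rho L(\bE|\cM|+\eps n_c)$. The observer can now form $\Omega(t')$, where $t'=t^{\cR\setminus J^*}$.

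For a tame port $p$ in block $i$, put $t^\circ=t^{\cR\setminus(J^*\cup J_p)}$ and $t^\bullet=t^{\cR\cap J_p}$. Call $p$ \emph{exceptional} if any of the following occurs:
\begin{itemize}
\item $|\cR\cap J_p|\ge2$;
\item some $g_{p,s}$ changes by more than $\gamma$ from $t$ to $t^\circ$, or from $t^\bullet$ to $t'$;
\item $g_i$ changes by more than $\gamma$ from $t$ to $t^\circ$, or from $t$ to $t'$; or
\item a rare event of Lemma~\ref{lem:score} or Lemma~\ref{lem:address} occurs at $t^\circ$ or $t'$.
\end{itemize}
The first event has probability at most $(\rho k_0)^2\le\eps\rho/D$. Each of the four state vectors is uniform given the configuration, and each change in the second and third events is of the form~\eqref{eq:jump}. By the choice of scale, the expected number of exceptional ports is $O(\eps)\rho n_c$. We describe their values in full.

Let $p\in\cF$ not be exceptional. Then $g_i\le\frac12$ at $t^\circ$ and at $t'$, so $p$ has a known evaluation at both. By (R2), the one known at $t^\circ$ is $A_p(s_p)$. If $A_p(s_p)$ is also known at $t'$, it costs $u$ to describe.

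Otherwise $t'\ne t^\circ$, so $\cR\cap J_p=\{c\}$ for some socket $c$, and some $A_p(s')$ with $s'\ne s_p$ is known at $t'$. There are two cases.
\begin{itemize}
\item Suppose that $(p,c)$ is not a switching pair. Then $g_{p,s_p}(t^\bullet)<\gamma$, so $g_{p,s_p}(t')\le2\gamma$ and the value costs $2\gamma L$. The function $g_{p,s'}$ has changed by more than $\frac12$ from $t$ to $t'$. Since $\bE(g(t')-g(t))^2\le2\rho\Inf(g)$, this happens for some $s'$ with probability at most $8\bar s\Gamma\rho$. The total cost of this case is at most $Dn_c\cdot8\bar s\Gamma\rho\cdot2\gamma L=16\eps\rho n_cL$.
\item Suppose that $(p,c)$ is a switching pair. Then $c$ is matched, because $\cM$ is maximal and $p$ is unmatched. Hence the observer has $Y_c$. The evaluation $A_p(s')$ is known at $t'$ and has pointwise entropy at least $L/2$ at $t^\circ=(t')^{c\to t_c}$. So $c\in\cL_p(\Omega(t'))$, and $c$ can be named at an expected cost of $O(u)$. The observer then forms $\Omega(t^\circ)$, after which the value costs $u$.
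\end{itemize}
Indicating the case costs $O(1)$ per port. Since $u=o(L)$ and $\rho$ does not depend on $\ell$, this proves~\eqref{eq:describe}.
\end{IEEEproof}

\subsection{Matched Ports}

\begin{lemma}\label{lem:type}
Outside a rare event, every switching pair $(p,c)$ has the following properties.
\begin{enumerate}
\item The port $p$ and the socket $c$ have the same plug type.
\item Given $\Omega$ and a description of the pair, $X_c$ determines $A_p$, and $A_p$ determines a list of at most $q^{L/8}$ values that contains $X_c$.
\end{enumerate}
The description identifies $c$ and has length $\log|\cL_p(\Omega)|+O(u)$.
\end{lemma}
\begin{IEEEproof}
Put $v_1=t_c$, and let $v_*$ be a point with $\imath(A_p(s_p)|t^{c\to v_*})\ge\gamma L$. By (R1), for each point $v$ of $c$, some evaluation $a_v=A_p(s(v))$ is known at $t^{c\to v}$. We have $s(v_1)=s_p$ and $s(v_*)\ne s_p$. The socket $c$ is unerased, since otherwise $t_c$ would not affect any posterior. By (R2) and (R3), $c$ belongs to $\cL_p$ both at $t$ and at $t^{c\to v_*}$.

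The description consists of the index of $c$ in $\cL_p(\Omega)$, the points $v_*$, $s_p$, and $s(v_*)$, and the indices of $a_{v_1}$ and $a_{v_*}$ in their lists from (P1). With $X_c$, one can form $\Omega(t^{c\to v_*})$ and recover $a_{v_*}$, and hence $A_p$.

For the other direction, let $\operatorname{Pre}(a)$ be the set of $y$ such that the value $a$ of $A_p(s(v_*))$ is known in the view obtained by setting $(t_c,Y_c)=(v_*,y)$. Then $X_c(v_*)\in\operatorname{Pre}(a_{v_*})$, and $X_c(v_*)$ together with $Y_c$ determines $X_c$. It remains to show that, rarely excepted, the plug types agree and $|\operatorname{Pre}(a_{v_*})|\le q^{L/8}$.

Fix $p$. Also fix the plug type of $c$, the points $v_1$ and $v_*$, the function $s(\cdot)$, and which of the two claims fails. There are $O(1)$ such patterns. Let $\cB_c$ be the event that $(p,c)$ is a switching pair with this pattern, and put $\mu=\sum_c\Pr\{\cB_c\}$. We show that $\mu<q^{-u}$ for large $\ell$.

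Suppose otherwise. Let $\mathbb Q$ be the distribution that draws $c$ with probability $\Pr\{\cB_c\}/\mu$ and then conditions on $\cB_c$. Let $v\in\{v_1,v_*\}$, and suppose that a variable $V$ has $\imath(V|t^{c\to v})\ge w$ on $\cB_c$. Changing the fixed value of $t_c$ from $v_1$ to $v$ preserves probabilities. Hence
\begin{equation*}
\mathbb Q\{c,\ \Omega(t^{c\to v})=\omega,\ V=x\}\le\mu^{-1}q^{-w}\Pr\{\Omega=\omega\}\,\mathbf 1\{c\in\cL_p(\omega)\}.
\end{equation*}
Summed over $(c,\omega)$, the last two factors give $\bE|\cL_p|\le q^{2u}$. Nonnegativity of relative entropy then yields
\begin{equation}\label{eq:transfer}
H_{\mathbb Q}\big(V\mid c,\Omega(t^{c\to v})\big)\ge w-3u .
\end{equation}

For the rest of the proof, entropies are taken under $\mathbb Q$ and are conditioned on $c$ and on the view without $Y_c$. Relations hold up to $O(u)$. Write $X_v=X_c(v)$. From (P1) and~\eqref{eq:transfer},
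\begin{equation}\label{eq:three}
H(a_v|X_v)=0\ \text{ for all }v,\qquad H(A_p|X_{v_1})\ge L_p-2\lambda L,\qquad H(a_{v_1}|X_{v_*})\ge\gamma L .
\end{equation}
Two evaluations at distinct points determine a line. Therefore
\begin{gather}
L_p-2\lambda L\le H(a_{v_*}|X_{v_1})\le H(X_c|X_{v_1})\le L_c,\label{eq:size}\\
H(X_c)\ge H(A_p)\ge H(a_{v_1})+H(A_p|X_{v_1})\ge\gamma L+L_p-2\lambda L.\label{eq:total}
\end{gather}
Consecutive plug types differ in length by $4\lambda L$. So~\eqref{eq:size} shows that the plug type of $c$ is at least that of $p$.

If it is larger, then $c$ has more points than $p$, and $s(v)=s(v')$ for some $v\ne v'$. By~\eqref{eq:three},
\begin{equation*}
H(X_c|X_{v'})=H(X_v|X_{v'})\le L_c-H(a_v).
\end{equation*}
Recall that $L_c-L_p\le\gamma L/25$ and $\lambda\le\gamma/100$. If $s(v)=s_p$, we may take $v'=v_1$. Then $H(X_c|X_{v_1})\le L_c-\gamma L$, which contradicts~\eqref{eq:size}. If $s(v)\ne s_p$, then $H(a_v)\ge H(A_p|X_{v_1})\ge L_p-2\lambda L$. Hence $H(X_c)\le2L_c-L_p+2\lambda L$, which contradicts~\eqref{eq:total}. The plug types therefore agree.

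Finally, each $y$ belongs to at most $q^u$ of the sets $\operatorname{Pre}(a)$. So at most $q^{L_c+u-L/8}$ values $a$ have $|\operatorname{Pre}(a)|>q^{L/8}$. If $a_{v_*}$ is always such a value, then $H(a_{v_*})\le L_c-L/8$, which contradicts~\eqref{eq:size}.
\end{IEEEproof}

\subsection{Completion of the Proof}

Let $\cM'$ consist of the pairs in $\cM$ that have the properties in Lemma~\ref{lem:type}, so that $\bE|\cM\setminus\cM'|=o(1)n_c$. Then $\cM'$ is a wiring between the cells of the served blocks and all the channel cells. It does not depend on the second set. By Proposition~\ref{prop:wiring}, its expected weight is at most $\eps^2(2n_c+n_c)$.

Let $S$ list the ports matched by $\cM'$ and the descriptions of their pairs. Then $H(S|\Omega)=O(u)n_c$. Suppose that $(\nu,e)$ is not closed. With probability at least $1-(1-\delta)^{\kappa b}\ge1-\eps/2$, the second set contains a cell of $\cN_e(\nu)$. That cell has a port $p'$, and $\nu$ has a port $p\in\cP_e$, which are wired to sockets $c'$ and $c$ of one channel cell. From $(\Omega_E,S)$, we obtain in turn:
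\begin{itemize}
\item $A_{p'}$, and hence a list of at most $q^{L/8}$ values for $X_{c'}$;
\item through the links and $Y_c$, a list of at most $q^{L/8+\gamma L}\le q^{L/4}$ values for $X_c$; and
\item a list of at most $q^{L/4}$ values for $A_p$.
\end{itemize}
By (P2), $\imath(A_p^1|\Omega_E,S)\le L/3$ outside a rare event. By Lemma~\ref{lem:pin}, the information that $S$ gives about a source cell, conditioned on $\Omega_E$, is $O(\ell^{3.5})=o(L)$ on average. By (P3), it follows that $\imath(A_p^1|\Omega_E)\le L/2$ outside a rare event. Thus $(\nu,e)$ leaks.

Every matched port has $w_p\ge\eps$. Consequently
\begin{equation*}
\eps\,\bE|\cM'|\le\bE\sum_{(p,c)\in\cM'}w_p\le3\eps^2n_c+\frac\eps2\,\bE|\cM'|+o(1)n_c,
\end{equation*}
and $\bE|\cM|\le7\eps n_c$ for large $\ell$. Combining this with Lemma~\ref{lem:key}, inequality~\eqref{eq:src}, and Lemma~\ref{lem:digital}, we obtain
\begin{equation*}
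H(K)\le\frac\ell N(1+O(\eps))n_c=(1+O(\eps))\,n\,d\ell .
\end{equation*}
Hence $C\le(1+O(\eps))R_0$. Every requirement on $\ell$ comes from an explicit estimate that involves only the earlier parameters. A sufficient $\ell$ can therefore be computed from $\mathsf M$ and $\eps$. This completes the proof of Theorem~\ref{th:main}. \hfill\IEEEQED

\section{Summary and Concluding Remarks}\label{sec:summary}

We determined how well the secret key capacity of a wiretap channel with an independent source can be approximated by computation, in the worst case over finite systems. The answer is a factor of two. The single-letter bounds of~\cite{bps} already attain this factor, and no computable inner or outer bound attains a smaller one. On the hard systems, the two key rates add up almost completely or hardly at all, depending on whether a certain wiring of the source to the channel exists.

Our systems have very large alphabets, and the best computable factor for small alphabets remains open. We also did not treat the transmission of secret messages. When the source and the channel are correlated, as in~\cite{bunin}, the impossibility result still applies, because that model contains the present one. The matching guarantee~\eqref{eq:bps}, however, relies on independence.

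\appendices

\section{Proof of Proposition~\ref{prop:wiring}}\label{app:wiring}

\subsection{Results on Nonlocal Games}

A game consists of a distribution on pairs of questions and a rule that accepts or rejects pairs of answers. Its \emph{entangled value} is the supremum of the winning probability over finite-dimensional entangled strategies. A \emph{synchronous strategy} has one projective measurement $(\Pi_a^x)_a$ for each question $x$, and gives the answers $(a,a')$ to $(x,y)$ with probability $\tr(\Pi_a^x\Pi_{a'}^y)/\dim$. We identify answers in $G=\bF_2^\Lambda$ with characters of $G$. A representation of $G$ then defines a measurement through its spectral projections. We use three published results.

\begin{itemize}
\item[(G1)] \emph{Bowen, Chapman, and Vidick} \cite[Thms.~1.1 and~2.31]{bcv}. From $\mathsf M$ one can compute a finite game with rational question probabilities and, after padding, answers in $G$. If $\mathsf M$ halts, the game has a synchronous strategy that always wins and has the following form. There is a finite set $\cV$, each question $x$ has a representation $\varrho_x$ of $G$ by signed permutation matrices on $\mathbb R^\cV$, and $\varrho_x$ commutes with $\varrho_y$ whenever $(x,y)$ can be asked. If $\mathsf M$ does not halt, every synchronous strategy wins with probability at most $\frac12$.
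\item[(G2)] \emph{Vidick} \cite[Thm.~3.1 and Cor.~3.3]{vidick}. There are universal constants $c_1,C_1>0$ with the following property. Suppose that an entangled strategy gives different answers with probability at most $\epsilon$ when both players receive the same random question. Consider any distribution of question pairs whose two marginals equal the law of that question. On this distribution, the strategy is within $C_1\epsilon^{c_1}$, in total variation, of a mixture of synchronous strategies.
\item[(G3)] \emph{Dinur, Steurer, and Vidick} \cite[Thm.~1]{dsv}. In a projection game, one player's answer determines the only acceptable answer of the other. There are universal constants $c_2,C_2>0$ such that, if a projection game has entangled value $1-\epsilon$, then its $r$-fold parallel repetition has entangled value at most $(1-C_2\epsilon^{c_2})^{r/2}$.
\end{itemize}

\begin{lemma}\label{lem:game}
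From $\mathsf M$ and a rational $\beta>0$ one can compute a rational distribution $\pi(x,e)$ on a finite set, finite $\bF_2$-vector spaces $G_x$ and $G_e$, sets $\cA_e$ of characters of $G_e$, an integer $b$, and an embedding of $G_x$ in $G_e$ whenever $\pi(x,e)>0$ (written $x\sim e$), such that the following hold.
\begin{enumerate}
\item Fix $e$, draw $x$ from $\pi(\cdot|e)$, and draw $(g,g')$ uniformly from $G_x^2$. Then $(g,g')$ is within total variation $\beta$ of uniform on $G_e^2$.
\item If $\mathsf M$ halts, the groups $G_e$ have signed permutation representations $\varrho_e$ on a common finite set. All orbits have size $b$, only characters in $\cA_e$ occur in $\varrho_e$, and the restriction of $\varrho_e$ to $G_x$ is the same for all $e\sim x$.
\item If $\mathsf M$ does not halt, let $\Phi_a^e$, $a\in\cA_e$, be positive semidefinite matrices of any dimension with $\sum_a\Phi_a^e\preceq I$. Draw $x$, and then draw $e$ and $e'$ independently from $\pi(\cdot|x)$. Then
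\begin{equation}\label{eq:value}
\frac1{\dim}\,\bE\sum_{a,a'\text{ equal on }G_x}\tr(\Phi_a^e\Phi_{a'}^{e'})\le\beta .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We first form a projection game from the game in (G1). The first player receives a pair $e=(x,y)$ and answers with a character of $G_e=G\times G\times\bF_2^{2\Lambda}$. Let $\cA_e$ consist of the characters whose first two components are an accepted pair of answers, and are equal if $x=y$. The second player receives $x$ or $y$ at random, and answers with a character of the corresponding factor $G$ (the first factor if $x=y$). They win if the first answer lies in $\cA_e$ and restricts to the second.

Suppose that $\mathsf M$ halts. Let the two factors $G$ act on $\cV\times\bF_2^{2\Lambda}$ through $\varrho_x$ and $\varrho_y$ on the first coordinate. If $v\in\cV$ has an orbit of size $2^j$ under these factors, let $z\in\bF_2^{2\Lambda}$ act on $(v,z')$ by adding the first $2\Lambda-j$ coordinates of $z$ to those of $z'$. This defines a representation of $G_e$. All its orbits have size $2^{2\Lambda}$, and its characters lie in $\cA_e$.

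Suppose that $\mathsf M$ does not halt, and that the projection game is won with probability $1-\epsilon$. We use the standard oracularization argument; cf.~\cite{mip}. By Naimark dilation and the Schmidt decomposition, we may assume that the measurements are projective and that probabilities have the form $\tr(A\Delta B\Delta)$, where $\Delta\succeq0$ and $\tr\Delta^2=1$. Let $A_a^x$ be the first player's marginal on the question $x$ of $e$, and let $B_a^x$ be the second player's transposed projection.

Take squared Frobenius norms, summed over answers and averaged over questions. Then $\|A\Delta-\Delta B\|^2\le2\epsilon$. The Cauchy--Schwarz inequality gives $\bE\sum_a\tr(B_a^x\Delta B_a^x\Delta)\ge(1-\epsilon)^2$, so $\|B\Delta-\Delta B\|^2\le4\epsilon$. Hence $\|B\Delta-A\Delta\|^2\le12\epsilon$. Now
\begin{equation*}
B_a^x\Delta B_{a'}^y=A_a^xA_{a'}^y\Delta+A_a^x(\Delta B_{a'}^y-A_{a'}^y\Delta)+(B_a^x\Delta-A_a^x\Delta)B_{a'}^y .
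\end{equation*}
Summed over rejected answer pairs, the squared norm of each term on the right is at most a constant times $\epsilon$. The squared norm of the left side is $\tr(B_a^x\Delta B_{a'}^y\Delta)$. So the symmetric strategy in which both players use $B$ loses the original game with probability at most a constant times $\epsilon$. It gives different answers to equal questions with probability at most $2\epsilon$. By (G2), applied to the symmetrized question distribution, and by (G1), $\epsilon$ is at least a universal positive constant.

Using (G3), choose $r$ so that the $r$-fold repetition has entangled value at most $\beta$. Let the final $e$ consist of $k$ independent pairs. Obtain $x$ by choosing a uniform set $I$ of $r$ coordinates and replacing each pair in $I$ by one of its questions at random. Take products of the groups and of the sets $\cA_e$, and tensor products of the representations. This gives the second property, with $b=2^{2\Lambda k}$.

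For the third property, let the players share a maximally entangled state. The first measures $\Phi^e$. The second draws $e'$ given $x$, measures the transpose of $\Phi^{e'}$, and restricts the outcome to $G_x$. They win with probability at least the left side of~\eqref{eq:value}. Fixing $I$ and the questions outside $I$ gives a strategy for the $r$-fold repetition.

For the first property, the density of $(g,g')$ with respect to the uniform law is $\bE_I\prod_{l\in I}f_l$. Here the $f_l$ are independent, have mean one, and are at most $2^{8\Lambda}$. Two independent sets $I$ intersect with probability at most $r^2/k$. The second moment of the density is thus at most $1+2^{8\Lambda r}r^2/k$, and it suffices to take $k$ large.
\end{IEEEproof}

\subsection{The Template}

Put $\kappa'=10d\kappa/\xi$ and $c_0=1/\kappa'$. Apply Lemma~\ref{lem:game} with a rational
\begin{equation*}
\beta<\min\Big\{\frac{\xi}{10d},\ \Big(\frac{c_0}{\kappa\kappa'}\Big)^2\frac{\xi^5}{32}\Big\}.
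\end{equation*}
Let $\cE$ be the set of values of $e$, and fix a set of $b|\cE|$ \emph{colors}.

A source cell type consists of a color $\alpha$ and, for each $e$, a transitive signed permutation representation $\varrho_e$ of $G_e$ on a set of $b$ colors containing $\alpha$. We require that only characters in $\cA_e$ occur in $\varrho_e$. We also require that, for each $x$, the $\varrho_e$ with $e\sim x$ have the same $G_x$-orbit of $\alpha$ and agree on it as representations of $G_x$. There are finitely many such types.

Choose a finite list of tuples $h=(x,g_1,\dots,g_d)$, with repetitions, such that a uniform element of the list has $x$ distributed according to $\pi$ and the $g_k$ independent and uniform on $G_x$. The ports are the pairs $(h,k)$ with $h$ in the list and $k\in[d]$, and $\pi(e|h,k)=\pi(e|x)$. In a source cell of the above type, port $(h,k)$ has plug type $(\chi,k)$, where
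\begin{equation*}
\chi=\big(h,\ (\varrho_e)_{e\sim x},\ g_k\alpha\big).
\end{equation*}
The channel cell types are the triples $\chi$ that arise in this way, and socket $k$ of type $\chi$ has plug type $(\chi,k)$.

Thus source cells wired to sockets $k$ and $k'$ of one channel cell share the representations $\varrho_e$ with $e\sim x$. The element $g_k+g_{k'}$ maps the color of one to the color of the other.

If no source cell type exists, the next paragraph shows that $\mathsf M$ does not halt. In that case we output any template in which no port and socket share a plug type.

Suppose that $\mathsf M$ halts. Color the set in Lemma~\ref{lem:game} greedily, so that every orbit of every $G_e$ has distinct colors. Each point $v$ then determines a source cell type. Take source cells $(v,z)$ and channel cells $(v,z,h)$, where $z\in\mathbb Z_d$. Wire socket $k$ of $(v,z,h)$ to port $(h,k)$ of $(g_kv,z+k)$. The plug types of these ports determine a type for the channel cell, and the matching is perfect. Distinct ports of a source cell go to distinct channel cells. Finally, $\cN_e(v,z)$ is contained in the product of the $G_e$-orbit of $v$ with $\mathbb Z_d$. This proves the first part of the proposition.

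\subsection{From a Wiring to a Strategy}

Suppose that a wiring has weight greater than $\xi(P|\cI|+d|\cJ|)$. We construct matrices that violate~\eqref{eq:value}.

If $(\nu,e)$ is closed, let $\tilde\cN_e(\nu)$ consist of the cells $\nu''\in\cN_e(\nu)$ such that $(\nu'',e)$ is closed and at most $\kappa'$ cells of $\cN_e(\nu'')$ have the color of $\nu$. Otherwise, let $\tilde\cN_e(\nu)$ be empty. Put
\begin{equation*}
\cod_e(\nu,\nu')=\frac1b\,\big|\tilde\cN_e(\nu)\cap\tilde\cN_e(\nu')\big| .
\end{equation*}

Draw a uniform channel cell, with tuple $h=(x,g_1,\dots,g_d)$. Draw $e$ and $e'$ independently from $\pi(\cdot|x)$, and draw independent uniform sockets $k_1,k_2,k_3$. Let $\nu_l$ be the source cell wired to $k_l$, if there is one. Let $f(e,k)$ indicate that socket $k$ is wired to a cell $\nu$ with $(\nu,e)$ closed. Then $\bE f(e,k_1)>\xi$.

The weight is at most $d|\cJ|$, so $P|\cI|<d|\cJ|/\xi$. The socket $k_l$ is therefore wired to any given port with probability at most $1/(\xi P|\cI|)$. In upper bounds, at the cost of a factor $1/\xi$, we may thus treat $\nu_l$ as uniform in $\cI$, and $(h,k_l)$ as an independent uniform port. Under this law, condition on $\nu_l$, on $e$, and on distinct values of $k_1,k_2,k_3$. By the first part of Lemma~\ref{lem:game}, the colors at the other two sockets are then within $\beta$ of uniform on the $b^2$ possible pairs.

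Consider the event that $f(e,k_l)=1$ for $l=1,2,3$ and $\cod_e(\nu_1,\nu_2)<c_0$. It implies one of the following.
\begin{itemize}
\item Two of the sockets coincide. This has probability at most $3/d$.
\item The cell $\nu_3$ is missing from $\tilde\cN_e(\nu_1)$ or from $\tilde\cN_e(\nu_2)$. Then $\nu_1$ or $\nu_2$ has one of the at most $\kappa b/\kappa'$ colors that occur more than $\kappa'$ times in $\cN_e(\nu_3)$. This has probability at most $2(\kappa/\kappa'+\beta)/\xi$.
\item The cell $\nu_3$ is one of the fewer than $c_0b$ elements of $\tilde\cN_e(\nu_1)\cap\tilde\cN_e(\nu_2)$. Since $|\cN_e(\nu_1)|\le\kappa b$, the colors of $(\nu_2,\nu_3)$ then lie in a set of at most $\kappa c_0b^2$ pairs determined by $(\nu_1,e)$. This has probability at most $(\kappa c_0+\beta)/\xi$.
\end{itemize}
The event therefore has probability at most $4/d$.

For the drawn channel cell, call $e$ \emph{heavy} if $\bE_kf(e,k)\ge\xi/2$. Restricting $f$ to heavy $e$ leaves a mean of at least $\xi/2$. By two applications of the Cauchy--Schwarz inequality, with probability at least $\xi^4/16$, both $e$ and $e'$ are heavy and $f=1$ on $\{e,e'\}\times\{k_1,k_2\}$.

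The socket $k_3$ is independent of the rest. So the probability that $e$ is heavy, $f(e,k_1)=f(e,k_2)=1$, and $\cod_e(\nu_1,\nu_2)<c_0$ is at most $8/(\xi d)$. The same holds for $e'$. Since $d\ge10^3\xi^{-5}$, with probability at least $\xi^4/32$ we have $k_1\ne k_2$, and both $\cod_e(\nu_1,\nu_2)$ and $\cod_{e'}(\nu_1,\nu_2)$ are at least $c_0$.

Now treat $\nu_1$ as uniform, as above. Given $(\nu_1,x,e,e')$ and $k_1\ne k_2$, the color at $k_2$ is uniform on the orbit $G_x\alpha_{\nu_1}$, where $\alpha_\nu$ denotes the color of $\nu$. It follows that
\begin{equation}\label{eq:codeg}
\frac1{|\cI|}\,\bE\sum_{\nu,\nu'}\cod_e(\nu,\nu')\cod_{e'}(\nu,\nu')\,\frac{\mathbf 1\{\alpha_{\nu'}\in G_x\alpha_\nu\}}{|G_x\alpha_\nu|}\ \ge\ \frac{c_0^2\xi^5}{32}.
\end{equation}

If $\cod_e(\nu,\nu')>0$, then $\nu$ and $\nu'$ have the same representation $\varrho_e$. Let $\Pi_a^e$ be its spectral projections, and define matrices indexed by $\cI$ by
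\begin{equation*}
\Phi_a^e(\nu,\nu')=\frac{\cod_e(\nu,\nu')}{\kappa\kappa'}\,\Pi_a^e(\alpha_\nu,\alpha_{\nu'}).
\end{equation*}
Expanding $\cod_e$ as a sum over common neighbors $\nu''$ writes $\Phi_a^e$ as a sum of positive semidefinite matrices. The symmetric matrix $\sum_a\Phi_a^e$ has the nonnegative entries $\cod_e(\nu,\nu')\mathbf 1\{\alpha_\nu=\alpha_{\nu'}\}/(\kappa\kappa')$. Its row sums are at most one, because there are at most $\kappa b$ choices of $\nu''$ and then at most $\kappa'$ choices of $\nu'$. Hence $\sum_a\Phi_a^e\preceq I$.

For a character $\psi$ of $G_x$, the sum of $\Pi_a^e(\alpha_\nu,\alpha_{\nu'})$ over the $a$ that restrict to $\psi$ is the Fourier coefficient at $\psi$ of the function $g\mapsto\varrho_e(g)(\alpha_\nu,\alpha_{\nu'})$ on $G_x$. This function is the same for $e$ and $e'$. By Parseval's identity, the squares of its coefficients sum to $\mathbf 1\{\alpha_{\nu'}\in G_x\alpha_\nu\}/|G_x\alpha_\nu|$. The left side of~\eqref{eq:value} therefore equals the left side of~\eqref{eq:codeg} divided by $(\kappa\kappa')^2$. This exceeds $\beta$, so $\mathsf M$ halts. The second part of Proposition~\ref{prop:wiring} follows. \hfill\IEEEQED

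\section{Proof of Lemma~\ref{lem:pin}}\label{app:pin}

Let $\Pi_r$ reveal each $V_\nu$ with probability $r$, and let $\Pi_r^{-\nu}$ be the same with $\nu$ unselected. If the selection is independent of $(S,O,V_1,\dots,V_{n'})$, differentiating a multilinear polynomial gives
\begin{equation}\label{eq:area}
-\frac{\mathrm d}{\mathrm dr}H(S|O,\Pi_r)=\sum_\nu I(S;V_\nu|O,\Pi_r^{-\nu})\ge\sum_\nu I(S;V_\nu|O,\Pi_r).
\end{equation}

In the setting of the lemma, the level carries no information once the selected set is given, so we may condition on it. Put $\beta=\sqrt{v_0/v_1}$. Let $\Pi'$ be a fresh selection whose level is uniform on $[0,\beta]$. Then
\begin{equation*}
I(V_\nu;S|O,\Pi)\le I(V_\nu;\Pi'|O,\Pi)+I(V_\nu;S|O,\Pi,\Pi').
\end{equation*}
The function $\psi(r)=\sum_\nu H(V_\nu|O,\Pi_r)$, extended by zero for $r>1$, is nonincreasing and takes values in $[0,n'v_1]$. The first terms on the right sum to at most
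\begin{equation*}
\frac1{\delta_0}\int_0^{\delta_0}[\psi(r)-\psi(r+\beta)]\,\mathrm dr\le\frac{\beta n'v_1}{\delta_0}.
\end{equation*}
By~\eqref{eq:area}, integrated over the level of $\Pi'$, the second terms sum to at most $n'v_0/\beta$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

Fix a block. For each value $\omega$ of the view, choose nonnegative weights $z_V(v)$, one for each entry $V$ and each of its possible values $v$, to minimize
\begin{equation}\label{eq:program}
\bE[g^2\mid\Omega=\omega]+2q^{-2u/3}\|z\|_1,\qquad\text{where }g=\max\Big\{0,\ 1-\sum_Vz_V(V)\Big\}.
\end{equation}
Let $g_i$ be the resulting $g$. Comparison with $z=0$ shows that the minimum is at most one, so $\|z\|_1\le q^{2u/3}/2$. First-order optimality gives
\begin{equation}\label{eq:kkt}
\bE[g_i\mathbf 1\{V=v\}\mid\Omega]\le q^{-2u/3}.
\end{equation}
If other weights $z'$ produce $g'$, then $g_i(g'-g_i)\ge g_i\sum_V[z_V(V)-z'_V(V)]$. Expanding $g'^2$ around $g_i$ and using optimality, we see that their objective exceeds the minimum by at least $\bE[(g'-g_i)^2|\Omega=\omega]$. In particular, $g_i$ is almost surely determined by the posterior of the ports and by their values.

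If the block is served, then by (P1) some entry and its value lie in a list of size $\bar s^{NP}q^{u/3}$ determined by $\Omega$. Summing~\eqref{eq:kkt} over this list proves the first claim.

If $g_i\le\frac12$, then some entry has $z_V(V)\ge\bar s^{-NP}/2$. At most $\bar s^{NP}q^{2u/3}$ pairs $(V,v)$ have such a weight. Applying (P2) to each port proves the second claim.

For the third claim, let $g^{+c}$ be the function obtained when socket $c$ is pinned in addition. It does not depend on $t_c$, so $\bE\Inf_c(g)\le\bE(g-g^{+c})^2$.

For $g=g_i$, the old weights remain feasible after $c$ is pinned. Pinning $c$ therefore lowers the expected minimum of~\eqref{eq:program} by at least $\bE(g-g^{+c})^2$. This expected minimum lies in $[0,1]$. Differentiate it with respect to $r_2$ as in~\eqref{eq:area}, and average over $r_2\in[0,\delta_0]$. This gives $\bE\Inf(g_i)\le1/\delta_0$.

For $g=g_{p,s}$, apply (P3) with $S=X_c$:
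\begin{equation*}
\bE(g-g^{+c})^2\le\bE\min\Big\{1,\frac{\jmath^2}{(L\ln q)^2}\Big\}\le\frac3L\,I(A_p(s);X_c|\Omega).
\end{equation*}
By~\eqref{eq:area}, these mutual informations sum over $c$ to at most $H(A_p(s))/\delta_0\le2L/\delta_0$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:address}}\label{app:address}

Let $\Omega^{-c}$ be the view with socket $c$ erased. Its posterior does not depend on $t_c$. Put
\begin{equation*}
\jmath_{c,s}(t)=\big[\imath(A_p(s)|\Omega^{-c})-\imath(A_p(s)|\Omega)\big]\ln q .
\end{equation*}
Apply~\eqref{eq:area} to the unerased outputs, average over $r_1\in[0,\theta]$, and use (P3). This gives
\begin{equation}\label{eq:erase}
\sum_{c,s}\bE\phi(\jmath_{c,s})\le\frac{2\bar sL\ln q}{\theta}=O(L).
\end{equation}

Let $\cL_p(\Omega)$ consist of the sockets $c$ such that some value of some $A_p(s)$ has probability at least $q^{-u}$ given $\Omega$ and at most $q^{-2u}$ given $\Omega^{-c}$. For such a socket, $\sum_s\bE[\phi(\jmath_{c,s})|\Omega]\ge q^{-u}$. Hence $\bE|\cL_p|\le q^uO(L)\le q^{2u}$.

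Suppose that $A_p(s)$ is known at $t$, that $\imath(A_p(s)|t^{c\to v})\ge3u$, and that $c\notin\cL_p(\Omega(t))$. Then $\imath(A_p(s)|\Omega^{-c})<2u$, so $\jmath_{c,s}(t^{c\to v})\le-u\ln q$. We have $\phi(-u\ln q)\ge q^u/2$. By~\eqref{eq:erase} and a union bound over $c$, $s$, and $v$, the probability of this event is $O(L)q^{-u}=o(1)$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:jump}}\label{app:jump}

Let $g=\sum_Sg_S$ be the orthogonal decomposition of $g$ on the product space~\cite[Ch.~8]{odonnell}. Then $\Inf_c(g)=\sum_{S\ni c}\|g_S\|_2^2$. Write $\Delta g=g(t^{\cR\setminus J})-g(t)$. Given $\cR$,
\begin{equation}\label{eq:noise}
\bE[(\Delta g)^2|\cR]=2\sum_{S\cap(\cR\setminus J)\ne\emptyset}\|g_S\|_2^2\le2\sum_{c\in\cR\setminus J}\Inf_c(g).
\end{equation}

We construct at least $54\Gamma/(\gamma^2\zeta)$ scales, together with degrees $1=j_1<j_2<\cdots$. Given $j_l$, choose $\alpha$, then $\rho\le\min\{\delta_0,\zeta(\alpha/\Gamma)^2\}$, and then $j_{l+1}$, so that
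\begin{equation*}
324\,\gamma^{-4}(9\bar s)^{j_l}(\rho\Gamma^2+\alpha\Gamma)\le\frac\zeta3,\qquad \frac{18\Gamma}{\gamma^2j_{l+1}}\le\frac{\zeta\rho}3 .
\end{equation*}
Split $g=g_{\rm lo}+g_{\rm mid}+g_{\rm hi}$ according to whether $|S|\le j_l$, $j_l<|S|\le j_{l+1}$, or $|S|>j_{l+1}$. We bound the probability that each part changes by more than $\gamma/3$.

Given $\cR$, the function $\Delta g_{\rm lo}$ has degree at most $j_l$ in $(t,\tilde t)$. By hypercontractivity~\cite[Thm.~10.21]{odonnell}, its fourth moment is at most $(9\bar s)^{j_l}$ times the square of its second moment. All influences outside $J$ are below $\alpha$, so~\eqref{eq:noise} gives
\begin{equation*}
\bE(\Delta g_{\rm lo})^4\le4(9\bar s)^{j_l}(\rho^2\Gamma^2+\rho\alpha\Gamma).
\end{equation*}
By Markov's inequality, the low part contributes a probability of at most $\zeta\rho/3$.

Next, $\bE(\Delta g_{\rm hi})^2\le2\Gamma/j_{l+1}$, so the high part also contributes at most $\zeta\rho/3$.

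The middle part contributes at most $18\gamma^{-2}\rho\Inf(g_{\rm mid})$. The quantities $\Inf(g_{\rm mid})$ sum to at most $\Gamma$ over the scales. After division by $\rho$, the average contribution of the middle part is therefore at most $\zeta/3$. \hfill\IEEEQED

\end{document}
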